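# Joint Reasoning about Saturated Conditional Independence and Multivalued Dependencies under Controlled Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturated conditional independence statements and multivalued dependencies have the same implication problem, even when zero markers for missing information may occur outside a given set of zero-free random variables. This article asks what follows when the two are asserted together, the former of a probability measure on finite domains and the latter of its support. A complete axiomatization of the joint class is established. If m variables admit zeros, then rules between saturated statements need exactly max{m+3, 2m+1} premises in the worst case. Hence no finite set of such rules is complete for all m. A finite set does suffice when inferences may pass through unsaturated statements. A graphical criterion decides in polynomial time whether saturated premises of the two kinds imply an arbitrary conditional independence statement. For saturated conclusions, counterexamples with four events suffice, and implication is decidable in almost quadratic time. The exponent two is optimal under the Strong Exponential Time Hypothesis. As an application, implication of saturated conditional independence is determined for strictly positive measures with zero markers.

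**Keywords:** Axiomatization, Complexity, Conditional independence, Implication, Intersection rule, Multivalued dependency, Support, Zero

## 1 Introduction

A conditional independence (CI) statement I(Y,Z | X) says that Y and Z are independent once X is known. It is saturated, or an SCI statement, when X, Y and Z partition the underlying set S of random variables. Implication among general CI statements has no finite axiomatization by Horn rules [15] and is undecidable [11, 12]. SCI statements behave much better. Geiger and Pearl solved their implication problem both for arbitrary discrete measures and for strictly positive ones [7].

Link [13] extended the first of these solutions to events that contain a zero marker ζ, read as *no information*. Independence is then required only given events of X without ζ, and the variables in a set S_ζ can be declared zero-free. He obtained four complete inference rules, counterexamples with two events, and an almost linear time algorithm. He also obtained a trinity: the same implication problem arises for SCI statements, for a fragment of S-3 logic, and for multivalued dependencies with NOT NULL attributes [10].

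The trinity compares classes that are interpreted in different structures. However, every probability model carries a relation, namely its set of events of positive probability. One model can therefore be subject to both kinds of constraint. This is the situation of a statistical model over a database: the schema says which combinations are possible, and the statistician says which variables are independent. We write M(Y,Z | X) for the multivalued dependency saying that, given an event of X without ζ, every possible event of Y occurs with every possible event of Z. Our question is: *what do I-statements and M-statements imply together?*

**Example 1** Let r(ating), d(ish) and w(ine) describe the orders in a restaurant, where only the rating can be missing. Let Σ consist of

I(r,w | d), I(r,d | w), M(r,dw | ∅), M(d,w | r),

and let φ be I(r,dw | ∅). If no rating is ever recorded, then r is constant and φ holds. Otherwise some recorded rating occurs with every possible order, and M(d,w | r) shows that every dish occurs with every wine. The distribution of r given the order depends only on the dish, and also only on the wine, so it is constant. Thus Σ implies φ. Yet the intermediate fact M(d,rw | ∅) is not implied, because it can fail when no rating is recorded. ∎

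For either class alone, a premise may be discarded if it conditions on a variable that admits zeros and is not conditioned on in the conclusion [13, Corollary 2]. This fails for the joint class.

**Example 2** Discard M(d,w | r) in Example 1. The following model satisfies the other three premises and violates φ.

| rating | dish | wine | P |
|---|---|---|---|
| good | fish | white | 1/3 |
| poor | fish | white | 1/6 |
| good | steak | red | 1/6 |
| poor | steak | red | 1/3 |

∎

**Organization.** Section 2 describes the results and earlier work, and Section 3 fixes the definitions. Section 4 axiomatizes the joint class and determines how many premises the rules need. Section 5 gives the graphical criterion and applies it to small counterexamples and to strictly positive models. Section 6 treats complexity, and Section 7 concludes.

## 2 Contribution

Let n = |S|, let m be the number of variables that admit zeros, and let |Σ| be the number of variable occurrences in a set Σ of saturated premises.

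The first contribution is an axiomatization of the joint class (Theorem 1). Besides Link's rules for each kind of statement and the passage from I to M, it has two rules. One is a form of the intersection rule. The other captures the case distinction of Example 1.

The second contribution is the exact number of premises that rules between saturated statements need (Theorem 2). It grows with m. So two classes with the same four-rule axiomatization have a union with no finite axiomatization, and zeros are the cause. Unsaturated statements, which usually destroy finite axiomatizability, restore it here when they are allowed as intermediate steps (Corollary 1).

The third contribution is a graphical criterion for arbitrary CI conclusions (Theorem 3). It yields counterexamples with four events for saturated conclusions (Corollary 2). It also settles SCI implication over strictly positive models with zero markers (Theorem 4).

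The fourth contribution is a polynomial time algorithm, with a conditionally matching lower bound for saturated conclusions (Theorems 5 and 6).

| | Either class alone [10, 13] | Joint class |
|---|---|---|
| Events in a counterexample | 2 | 4 |
| Premises per rule | at most 2 | max{m+3, 2m+1} |
| Time | almost linear | almost quadratic |

Table 1: Worst-case behavior of implication among saturated statements

The closest earlier work is [7, 10, 13]. Wong, Butz and Wu [17], Gyssens, Niepert and Van Gucht [8], and Hannula [9] compare the probabilistic and relational semantics, and [8] treats arbitrary conclusions from saturated premises without zeros. In those implication problems all statements are read under one semantics at a time. To our knowledge the joint problem has not been studied, even without zeros.

Several ingredients are known. Support conditions for the intersection rule are well understood; see Fink [5] and Boege's survey [3]. The soundness of our rule (𝒥) is an instance of them. Our blocks form a dependency basis in the sense of [1], and our use of interaction terms follows the standard proof of the Hammersley–Clifford theorem [2]. Loss of finite axiomatizability under union is known for functional and inclusion dependencies [4]. Inferences through a larger language were used for join dependencies in [14].

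## 3 Preliminaries

### 3.1 Zeros and the two kinds of statement

We use the framework of [13] and write unions by juxtaposition. A *probability model* over (S,S_ζ) assigns a finite domain to each variable of the finite set S, and has a probability measure P on the product of these domains. The marker ζ belongs to the domain of a variable exactly when the variable is not in S_ζ. Such variables are called *incomplete*. An event is *total* if ζ does not occur in it. A *context* of X is a total event **x** of X with P(**x**) > 0.

**Definition 1** Let X, Y, Z ⊆ S be disjoint. A model satisfies I(Y,Z | X) if Y and Z are independent given each context of X. When XYZ = S, it satisfies M(Y,Z | X) if, for each context **x** of X and all events **y** of Y and **z** of Z,

P(**x**,**y**) > 0 and P(**x**,**z**) > 0 imply P(**x**,**y**,**z**) > 0.

A *saturated statement* is an SCI statement or an M-statement. ∎

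We call Y and Z the *sides* of a statement σ, and write X_σ for its conditioning set. We say that σ *splits* a set D if both sides meet D. If σ is saturated, X_σ misses D, and σ does not split D, then D lies in one side.

Throughout, Σ is a set of saturated statements, and Σ[T] = {σ ∈ Σ : X_σ ⊆ T}. We write Σ ⊨ φ if every model over (S,S_ζ) that satisfies Σ satisfies φ. We write Σ ⊨_S φ for implication when all variables are zero-free.

### 3.2 The two classes in isolation

Link's system ℨ consists of the following rules for SCI statements.

- (𝒯) I(S−X, ∅ | X).
- (𝒮) From I(Y,Z | X) infer I(Z,Y | X).
- (𝒲) From I(Y,ZW | X) infer I(Y,Z | XW).
- (ℛ) From I(YW, AUV | X) and I(YU, WV | XA) infer I(Y, WAUV | X), provided A ⊆ S_ζ.

For fixed X, the sets U for which I(U, S−XU | X) can be inferred form a Boolean algebra, by (𝒯), (𝒮), and (ℛ) with A = ∅. Its atoms form the *independence basis* of X. We use the following results.

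**Fact 1** ([13, Lemma 2, Theorem 2, Corollaries 1, 4 and 5], using [6]) Consider SCI statements only. The system ℨ is sound and complete. Every failed implication has a counterexample with two events of probability one half. The independence basis can be computed, and implication decided, in time O(|Σ| log n).

Let ℨ_M and Σ_M result from ℨ and Σ by replacing I with M.

**Lemma 1** *The system ℨ_M is sound. An M-statement is implied by Σ if and only if it can be inferred from Σ_M by ℨ_M. Otherwise it has a counterexample with two events of probability one half.*

**Proof** A model satisfies M(Y,Z | X) exactly when the uniform measure on its support satisfies I(Y,Z | X). So ℨ_M is sound by Fact 1. Moreover, Σ implies Σ_M. If an M-statement cannot be inferred, apply Fact 1 to the I-versions of all the statements. The resulting model is uniform on its support, so it does not distinguish the two versions of any statement. ∎

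## 4 An axiomatization of the joint class

Let 𝔐 consist of ℨ, ℨ_M and the following three rules, in which all statements are saturated.

- (𝒟) From I(Y,Z | X) infer M(Y,Z | X).

- (𝒥) From I(Y, Z−A | XA), I(Y, Z−B | XB) and M(U,V | X) infer I(Y,Z | X). Here A, B ⊆ Z ∩ S_ζ, A ⊆ U and B ⊆ V.

- (𝒦) From M(Y,Z | X), the statements I(Y, Z−h | Xh) for all h ∈ H, and statements M(U_y,V_y | Xy) for all y ∈ Y, infer I(Y,Z | X). Here Y is a nonempty set of incomplete variables, H ⊆ Z ∩ S_ζ, |H| ≤ max{2,|Y|}, and every M(U_y,V_y | Xy) splits H.

For Z = AB, rule (𝒥) is the intersection rule with an M-statement in place of positivity. Example 1 is one application of (𝒦).

### 4.1 Soundness

**Lemma 2** *The rules of 𝔐 are sound.*

**Proof** Only (𝒥) and (𝒦) need an argument. Fix a context **x** of X. Call an event **z** of Z *possible* if P(**x**,**z**) > 0, and let q(**z**) be the distribution of Y given (**x**,**z**). We must show that q is constant.

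For A ⊆ Z ∩ S_ζ, the statement I(Y, Z−A | XA) says that q(**z**) depends only on **z**(A). Suppose this holds for both A and B, and suppose that

(∗) for all possible **z**, **z**′ there is a possible **z**″ with **z**″(A) = **z**(A) and **z**″(B) = **z**′(B).

Then q(**z**) = q(**z**″) = q(**z**′). In (𝒥), property (∗) follows from M(U,V | X).

Consider (𝒦). If every variable of Y equals ζ with probability one given **x**, then q is constant. Otherwise there are an event **y** of Y with P(**x**,**y**) > 0 and a variable y ∈ Y with **y**(y) ≠ ζ. Let **z** and **z**′ be possible. By M(Y,Z | X), both (**x**,**y**,**z**) and (**x**,**y**,**z**′) have positive probability. These events share a context of Xy. Hence M(U_y,V_y | Xy) gives (∗) for A = {h} and B = {h′}, where h ∈ H ∩ U_y and h′ ∈ H ∩ V_y. ∎

### 4.2 Chain models

**Definition 2** Let S_ζ ⊆ T ⊆ S. A nonempty set D ⊆ T is *T-connected* if no σ ∈ Σ with X_σ ⊆ T−D splits D. Disjoint nonempty sets D, D′ ⊆ T are *T-linked* if no I-statement σ ∈ Σ with X_σ ⊆ T−DD′ splits DD′. ∎

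For disjoint nonempty sets D₁,…,D_t ⊆ T we define the *chain model* π_T(D₁,…,D_t). Draw bits b₁,…,b_t with probability proportional to 2^c, where c is the number of indices i with b_i = b_{i+1}. The variables of D_i take the value b_i, the other variables of T take the value 0, and the variables outside T take ζ. Up to renaming values, Example 2 is π_S({r},{d,w}).

**Lemma 3** *The model π_T(D₁,…,D_t) violates a saturated statement σ if and only if X_σ ⊆ T and one of the following holds:*

*(a) σ splits some D_i that is disjoint from X_σ;*

*(b) σ is an I-statement and splits some D_iD_{i+1} that is disjoint from X_σ.*

*In particular, it satisfies Σ exactly when all D_i are T-connected and consecutive ones are T-linked.*

**Proof** If X_σ ⊄ T, then X_σ has no context. Otherwise a context fixes the bits of those D_i that meet X_σ, and the remaining bits take all combinations of values. In case (a), two equal nonconstant variables lie on opposite sides, so σ fails.

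Suppose (a) does not hold. Then each D_i with an unfixed bit lies in one side, so the M-version of σ holds. The conditional measure is proportional to a product of factors, one for each pair of consecutive bits. If no consecutive unfixed bits lie on opposite sides, the sides are independent. If two do, their odds ratio given all other bits is 4, so the sides are dependent. ∎

### 4.3 Completeness

**Theorem 1** *A saturated statement is implied by Σ if and only if it can be inferred from Σ by 𝔐.*

**Proof** By Lemmas 1 and 2, it remains to derive every implied SCI statement. We use induction on the size of V = S_ζ−X, where X is the conditioning set. Thus we may assume that all implied statements with conditioning set XA are derivable whenever ∅ ≠ A ⊆ V.

Write I[U] for I(U, S−XU | X). The sets U with I[U] derivable form a Boolean algebra, and so do the sets with I[U] implied. Suppose the second algebra is larger. Then the first has an atom F with a nonempty proper subset Y such that I[Y] is implied. The statement I[F−Y] is implied too, and neither is derivable. So the roles of Y and F−Y can be exchanged. Put Z = S−XY.

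We first show that V ⊆ F. Otherwise let A = V−F. The statement I(Y, Z−A | XA) is implied by (𝒲), hence derivable by induction. Applying (ℛ) to I[F] and this statement gives I[Y], a contradiction.

Next we claim:

(†) If D ⊆ Y and D′ ⊆ F−Y are nonempty and V ⊆ DD′, then one of D, D′ is not XDD′-connected.

Indeed, an I-statement in Σ[X] that splits DD′ would give, by (𝒲) and (𝒮), a derivable I[U] that splits the atom F. So D and D′ are XDD′-linked. If both were connected, π_{XDD′}(D,D′) would satisfy Σ and violate I[Y]. This proves (†). We distinguish three cases.

*Case 1: V = ∅.* Singletons are connected, so any singletons D ⊆ Y and D′ ⊆ F−Y contradict (†).

*Case 2: V meets both Y and F−Y.* Let D = V ∩ Y and D′ = V−Y. By (†) and symmetry, we may assume that some σ ∈ Σ[XD] splits D′. It yields a statement M(U₁,U₂ | XD) that splits D′. The statement M(Z,Y | X) is implied, hence derivable by Lemma 1. The M-version of (ℛ), with A = D, now gives

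M(Z ∩ U₁, Y(Z ∩ U₂) | X).

This statement has elements h, h′ ∈ D′ on opposite sides. By induction, I(Y, Z−h | Xh) and I(Y, Z−h′ | Xh′) are derivable. Rule (𝒥) gives I[Y], a contradiction.

*Case 3: V is nonempty and lies in Y or in F−Y.* By symmetry assume V ⊆ F−Y. Then Y consists of incomplete variables. For each y ∈ Y, apply (†) to {y} and V. It gives a statement in Σ[Xy] that splits V, and hence a derivable M(U_y,V_y | Xy) that splits V.

Any two nontrivial bipartitions of V separate a common pair. To see this, take h, h′ separated by the first. If the second does not separate them, take h″ on its other side. The first separates h″ from h or from h′, and the second separates it from both. Each further bipartition can be made to split the chosen set by adding at most one element. So some H ⊆ V with |H| ≤ max{2,|Y|} is split by all the statements M(U_y,V_y | Xy).

The remaining premises of (𝒦) are derivable by Lemma 1 and by induction. Hence I[Y] is derivable, a contradiction. ∎

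### 4.4 The number of premises

A *k-ary rule* over (S,S_ζ) is any valid implication with at most k premises, all of whose statements are saturated over S. This notion allows arbitrary side conditions. Let κ(m) be the least k such that the k-ary rules are complete over every (S,S_ζ) with m incomplete variables.

**Theorem 2** *For every m ≥ 0 we have κ(m) = max{m+3, 2m+1}. Hence no set of rules between saturated statements with a bounded number of premises is complete for all (S,S_ζ).*

**Proof** Rule (𝒦) occurs only for m ≥ 1 and has at most 1 + m + max{2,m} premises. The other rules have at most three. Theorem 1 therefore gives the upper bound.

For the lower bound, first let m ≥ 1 and ℓ = max{2,m}. Put Y = {y₁,…,y_m}, Z = S_ζ = {p₁,…,p_ℓ} and S = YZ. Let Σ consist of

- M(Y,Z | ∅),
- M(p_i, S−p_iy_i | y_i) for 1 ≤ i ≤ m,
- I(Y, Z−p_j | p_j) for 1 ≤ j ≤ ℓ.

Rule (𝒦) with H = Z shows that Σ implies φ = I(Y,Z | ∅). Write j′ = min{j,m}. By Lemma 3, each of the following 1 + m + ℓ models violates φ:

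γ = π_S(S),  α_i = π_{Zy_i}({y_i}, Z),  β_j = π_{Zy_{j′}}({y_{j′}}, Z−p_j).

Let ψ be a saturated consequence of Σ other than φ and its mirror image I(Z,Y | ∅). We show that at most one of these models violates ψ.

By Lemma 3, the models π_S(Y), π_Z(Z) and π_{Zy_{j′}}(Z−p_j) satisfy Σ, and therefore ψ. If X_ψ = ∅, the first two show that ψ splits neither Y nor Z. Then ψ has an empty side, or is M(Y,Z | ∅) or its mirror image. All α_i and β_j satisfy such a statement. Lemma 3 now gives the following.

- If γ violates ψ, then X_ψ = ∅.
- If α_i violates ψ, then X_ψ ⊆ {y_i}, and so X_ψ = {y_i}.
- If β_j violates ψ, then case (a) is impossible, since π_{Zy_{j′}}(Z−p_j) would violate ψ as well. Case (b) gives X_ψ ⊆ {p_j}, and so X_ψ = {p_j}.

These conditioning sets are distinct, which proves the claim.

In any inference of φ from Σ, consider the first step that produces φ or its mirror image. Each of the 1 + m + ℓ models must violate a premise of that step, and no premise is violated by two of them. So the step has at least 1 + m + ℓ premises.

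For m = 0, let S = {y,p,q} and Σ = {M(p,yq | ∅), I(y,p | q), I(y,q | p)}. Rule (𝒥) gives φ = I(y,pq | ∅). The model π_S({p},{q}) satisfies Σ. So φ and its mirror image are the only implied SCI statements with empty conditioning set and nonempty sides. The models π_S(S), π_S({y},{p}) and π_S({y},{q}) violate φ. Any other saturated consequence that they violate has conditioning set ∅, {q} and {p}, respectively. As before, three premises are needed. ∎

The obstruction is that saturated statements cannot record a partly finished case distinction. Unsaturated statements can.

**Corollary 1** *If unsaturated I-statements may occur in inferences, a finite set of sound rules with at most five premises derives all saturated consequences of saturated premises, over all (S,S_ζ).*

**Proof** Replace (𝒦) by the axiom I(∅,Z | X) and the following rule. From

M(Y,Z | X), I(Y, Z−h | Xh), I(Y, Z−h′ | Xh′), M(U,V | Xy), I(Y′,Z | X)

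infer I(Y′y, Z | X), where Y′y ⊆ Y, h ∈ U ∩ Z ∩ S_ζ and h′ ∈ V ∩ Z ∩ S_ζ.

Fix a context of X. If y equals ζ with probability one, the last premise gives the conclusion. Otherwise the proof of Lemma 2 shows that all of Y is independent of Z in this context. So the rule is sound. Applying it |Y| times, starting from Y′ = ∅, simulates (𝒦). ∎

## 5 Graphical Characterization

In this section the conclusion need not be saturated, unless we say so.

### 5.1 The block graph

Let XS_ζ ⊆ T ⊆ S. Singletons are T-connected, and so is the union of two T-connected sets that intersect. Hence the maximal T-connected subsets of T−X partition T−X. We call them *blocks*. The graph G(X,T) has the blocks as vertices, and two blocks are adjacent when they are T-linked.

**Lemma 4** *If D, D′ ⊆ T−X are T-connected and T-linked, then their blocks are equal or adjacent.*

**Proof** Let B ≠ B′ be their blocks. An I-statement σ ∈ Σ with X_σ ⊆ T−BB′ splits neither block. If it splits BB′, it therefore has B and B′ on opposite sides, and so it splits DD′. ∎

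**Lemma 5** *Let S_ζ ⊆ T, and let a model satisfy Σ[T]. Overwriting all variables outside T with ζ gives a model of Σ.*

**Proof** Statements outside Σ[T] have no context in the new model. For the others the conditioning set is untouched, and each side is replaced by a function of itself. This preserves independence, and it preserves product supports. ∎

### 5.2 The criterion

**Theorem 3** *Let Σ be a set of saturated statements, and let I(Y,Z | X) be any CI statement. The following are equivalent.*

1. *Σ ⊨ I(Y,Z | X).*
2. *For all y ∈ Y and z ∈ Z, we have Σ[XS_ζyz] ⊨_S I(y,z | X).*
3. *For all y ∈ Y and z ∈ Z, the blocks of y and z lie in different components of G(X, XS_ζyz).*

**Proof** (1) ⇒ (2). Apply Lemma 5, with T = XS_ζyz, to a counterexample for (2). The result satisfies Σ and still violates I(y,z | X). So it violates I(Y,Z | X).

(2) ⇒ (3). Let T = XS_ζyz, and let B₁,…,B_t be a path in G(X,T) with y ∈ B₁ and z ∈ B_t, where t ≥ 1. By Lemma 3, π_T(B₁,…,B_t) satisfies Σ. In this model X is constant, and y and z have correlation 3^{1−t} ≠ 0. Replacing ζ by 0 gives a counterexample for (2).

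(3) ⇒ (1). Let P satisfy Σ, and let Y and Z be dependent given a context **x** of X. We construct a path that contradicts (3).

Let Ω be the set of events e of S−X with P(**x**,e) > 0. Call E ⊆ S−X a *factor* if Ω is closed under replacing the E-part of one of its events by the E-part of another. Factors are closed under complement. They are also closed under intersection, by two successive replacements. Hence Ω is the product of its projections Ω(E) onto the minimal nonempty factors E, which we call *primes*.

Put f(e) = log P(**x**,e) for e ∈ Ω. Distinct primes E and E′ *interact* if some mixed difference

Δ(w) = f(u,v,w) − f(u′,v,w) − f(u,v′,w) + f(u′,v′,w)

is nonzero. Here u, u′ ∈ Ω(E), v, v′ ∈ Ω(E′), and w ranges over the projection of Ω onto the other primes.

Let K be the union of all primes that can be reached, by a sequence of interactions, from a prime meeting Y. By changing one prime at a time, we see that all mixed differences between K and its complement vanish. So f is a function of K plus a function of the complement, and these two sets are independent given **x**. Therefore K meets Z.

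Choose a shortest sequence E₁,…,E_t of primes in which consecutive primes interact, E₁ meets Y, and E_t meets Z. Pick y ∈ E₁ ∩ Y and z ∈ E_t ∩ Z, and put T = XS_ζyz.

A variable that is constant on Ω is a prime by itself and interacts with nothing. So, if t ≥ 2, we can choose u₁ ∈ Ω(E₁) with u₁(y) ≠ ζ, and u_t ∈ Ω(E_t) with u_t(z) ≠ ζ.

*Claim A. No σ ∈ Σ with X_σ ⊆ T−E_i splits E_i.*

Fix possible values for all primes other than E_i. If t ≥ 2, use u₁ and u_t for whichever of E₁ and E_t are among them. Since y and z are the only variables of T−X that can be incomplete, these values and **x** determine a context of X_σ. By the M-version of σ, the set Ω(E_i) is closed under replacing the part that lies in one side of σ. That part of E_i is therefore a factor, so it is empty or all of E_i.

*Claim B. No I-statement σ ∈ Σ with X_σ ⊆ T−E_iE_{i+1} splits E_iE_{i+1}.*

Otherwise, by Claim A, the primes E_i and E_{i+1} lie on opposite sides of σ. Take a nonzero mixed difference Δ(w) for them.

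If i > 1, then E₁ does not interact with E_{i+1}, because the sequence is shortest. Changing the E₁-part of w changes Δ(w) by the difference of two mixed differences for E₁ and E_{i+1}, that is, by zero. So we may assume that this part is u₁. Likewise, if i+1 < t, then E_t does not interact with E_i, and we may assume that the E_t-part of w is u_t.

The four events in Δ(w), together with **x**, now share a context of X_σ. In this context, log P is a function of one side of σ plus a function of the other, wherever P is positive. Hence Δ(w) = 0, a contradiction.

To finish, put D_i = E_i ∩ T, so that y ∈ D₁ and z ∈ D_t. Since T−D_i = T−E_i, Claim A shows that each nonempty D_i is T-connected. Let D_i and D_j be nonempty, with i < j and with all sets between them empty. If σ ∈ Σ is an I-statement with X_σ ⊆ T−D_iD_j, then X_σ misses all of E_i,…,E_j. By Claim B these primes lie in one side of σ. So D_i and D_j are T-linked. By Lemma 4, the blocks of y and z lie in one component of G(X,T). ∎

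**Remark 1** If Σ contains only I-statements, the union of two linked blocks would be connected, so G(X,T) has no edges. Only the partition into blocks matters, as in [13]. At the other extreme, let S_ζ = S and let Σ contain M(a, S−a | ∅) for every variable a. Then the blocks are singletons, and condition (3) is separation by X in an undirected graph, as for positive measures in [7]. Theorem 3 covers both cases and everything between them.

### 5.3 Special probability models

A *cell* is a nonempty subset of S_ζ, or a set consisting of one incomplete variable.

**Corollary 2** *An SCI statement I(Y,Z | X) is not implied by Σ if and only if one of the following holds:*

*(i) M(Y,Z | X) is not implied by Σ;*

*(ii) there are cells D ⊆ Y and D′ ⊆ Z that are T-connected and T-linked for T = XS_ζDD′.*

*Hence every failed implication among saturated statements has a counterexample with at most four events. Four events can be necessary.*

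**Proof** Lemma 1 gives a counterexample with two events in case (i), and Lemma 3 gives one with four events in case (ii).

Conversely, suppose M(Y,Z | X) is implied and I(Y,Z | X) is not. By Theorem 3, some y ∈ Y and z ∈ Z are joined by a path in G(X,T′), where T′ = XS_ζyz. No block B meets both Y and Z, since π_{T′}(B) would satisfy Σ and violate M(Y,Z | X). So there are adjacent blocks B ⊆ Y and B′ ⊆ Z. Each contains at most one incomplete variable.

Let D = B ∩ S_ζ if this set is nonempty, and D = B otherwise. Define D′ from B′ in the same way. These are cells. Overwriting the variables outside T = XS_ζDD′ with ζ turns π_{T′}(B,B′) into π_T(D,D′). By Lemma 5 this model satisfies Σ, and Lemma 3 gives (ii).

Finally, a model of M(y,z | ∅) that violates I(y,z | ∅) has a product support with at least two values of each variable. ∎

**Remark 2** The propositional part of the trinity does not extend to the joint class. For S = S_ζ = {y,z}, the statement M(y,z | ∅) lies strictly between I(y,z | ∅) and the trivially true statements. The translation in [13] maps I(y,z | ∅) to y′ ∨ z′. This formula has one falsifying assignment, so no formula over y′, z′ lies strictly between it and a tautology.

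### 5.4 Strictly positive models

Call a model over (S,S_ζ) *strictly positive* if every domain contains a value other than ζ, and all events have positive probability, including those with markers. Let

Γ = {M(a, S−a | ∅) : a ∈ S_ζ}.

This set says that the variables of S_ζ take no part in the pattern of zero probabilities. The next result shows that, for SCI implication, markers in a positive model act exactly like zero probabilities in a model without markers.

**Theorem 4** *Let Σ ∪ {φ} be a set of SCI statements. Then φ holds in every strictly positive model of Σ over (S,S_ζ) if and only if Σ ∪ Γ ⊨_S φ.*

**Proof** Let φ = I(Y,Z | X). Call (N,A) a *witness* if N ⊆ A−S_ζ, A ⊆ YZ, φ splits A, and no σ ∈ Σ with X_σ ∩ N = ∅ splits A. We show that each of the two implications fails exactly when there is a witness.

Suppose a strictly positive model satisfies Σ and violates φ in a context **x**. Extend **x** to a total event o of S. For an event e of S, let A(e) be the set on which e differs from o. Let e_B agree with e on B and with o elsewhere, and put

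λ(e) = ∑_{B ⊆ A(e)} (−1)^{|A(e)−B|} log P(e_B).

Möbius inversion gives log P(e) = ∑_{B ⊆ A(e)} λ(e_B). Since φ fails in **x**, there is an event e with λ(e) ≠ 0 such that A = A(e) lies in YZ and meets both Y and Z. Let N be the set on which e equals ζ. Suppose σ ∈ Σ splits A and X_σ ∩ N = ∅. Then λ(e) is a signed sum of mixed differences in two variables on opposite sides of σ, each taken in a context of X_σ. This forces λ(e) = 0. So (N,A) is a witness.

Conversely, let (N,A) be a witness. Use the values 0 and 1, together with ζ for incomplete variables. Give weight 2 to the events that equal ζ on N and 1 on A−N. Give weight 1 to all other events, and normalize. If X_σ meets N, the measure is uniform in each context of X_σ. For every other σ ∈ Σ, the set A−X_σ lies in one side. So Σ holds. The statement φ fails, because two variables of A on opposite sides of φ have a conditional odds ratio of 2.

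Now we turn to Σ ∪ Γ. Given a witness, Lemma 3 provides a counterexample to Σ ∪ Γ ⊨_S φ as follows.

- If N = ∅, take π_S({y},{z}) with y ∈ A ∩ Y and z ∈ A ∩ Z.
- If N meets both Y and Z, take π_S(N).
- Otherwise take π_S(N,{a}), where a ∈ A lies on the side of φ opposite to N.

Conversely, if this implication fails, Corollary 2 gives a counterexample π_S(D₁) or π_S(D₁,D₂), up to renaming values. The union A of the sets D_i lies in YZ and is split by φ. By Γ, each D_i that meets S_ζ is a singleton. Put N = A−S_ζ, and let σ ∈ Σ satisfy X_σ ∩ N = ∅. If X_σ misses A, then σ does not split A, by Lemma 3. Otherwise A−X_σ is empty or is one of the sets D_i, and again σ does not split it. So (N,A) is a witness. ∎

In particular, for S_ζ = ∅, SCI implication over strictly positive models with markers equals classical SCI implication over arbitrary models without markers. In that case positivity restores the weak contraction rule, which is unsound in [13], but it does not give the intersection rule.

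## 6 Algorithmic Characterization

We assume that Σ has k ≥ 1 statements, so that |Σ| = nk.

### 6.1 Deciding implication

**Theorem 5** *Let Σ be a set of saturated statements. Whether Σ implies a given CI statement can be decided in time O(n³|Σ|). For a saturated conclusion, time O(n|Σ| log n) suffices.*

**Proof** To compute the blocks of G(X,T), delete the variables outside T from the statements in Σ[T]. Read the results as SCI statements over T, with all variables zero-free. A nonempty set D is T-connected exactly when the two-event model whose events differ on D satisfies these statements. By Fact 1, the blocks form the independence basis of X for these statements, and can be computed in time O(|Σ| log n).

In time O(|Σ|) we then record, for each block and each I-statement in Σ[T], whether the block meets the conditioning set, and otherwise in which side it lies. Each adjacency test now takes time O(k). So G(X,T) can be built in time O(n|Σ|). Theorem 3 needs at most n² such graphs, which gives the first bound.

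An M-conclusion is decided in time O(|Σ| log n) by Lemma 1 and Fact 1. For a saturated conclusion I(Y,Z | X), first test M(Y,Z | X) in this way. If it is implied, every block of every G(X,T) lies in Y or in Z. By Corollary 2 and Lemmas 3 and 4, the conclusion then fails exactly when one of the following exists:

1. an edge between a block in Y and a block in Z in G(X, XS_ζ);
2. for some incomplete a ∉ X, an edge of G(X, XS_ζa) between the block of a and a block on the opposite side;
3. incomplete variables y ∈ Y and z ∈ Z that no I-statement in Σ[XS_ζ] has on opposite sides.

These checks need at most n+1 block computations and O(n²) tests of cost O(k) each. ∎

### 6.2 A lower bound

The orthogonal vectors problem asks whether two given sets, each of N vectors in {0,1}^d, contain an orthogonal pair with one vector from each set. Under the Strong Exponential Time Hypothesis, it has no algorithm with running time N^{2−ε}·poly(d) for any ε > 0 [16].

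**Theorem 6** *Under the Strong Exponential Time Hypothesis, implication among saturated statements cannot be decided in time O(|Σ|^{2−ε}) for any ε > 0, even when S_ζ = S.*

**Proof** Let Y and Z be disjoint sets of variables that represent the two sets of vectors, and let S = S_ζ = YZ. Number the variables in binary. For each bit position, put M(U, S−U | ∅) into Σ, where U contains the variables whose number has a 1 there. For each coordinate j ≤ d, put I(Y_j, Z_j | S−Y_jZ_j) into Σ, where Y_j ⊆ Y and Z_j ⊆ Z contain the vectors with a 1 in coordinate j.

The M-statements make all blocks of G(∅,S) singletons. Variables y ∈ Y and z ∈ Z are adjacent exactly when their vectors are orthogonal. By Theorem 3, Σ implies I(Y,Z | ∅) exactly when there is no orthogonal pair. Since |Σ| = O(N(d + log N)), the claim follows. ∎

## 7 Conclusion and Future Work

SCI statements and multivalued dependencies obey the same rules, but together they have consequences that those rules do not produce. Without zeros, the passage from I to M and one mixed intersection rule account for all further saturated consequences. With zeros, reasoning must distinguish whether each incomplete variable is ever observed. Within the saturated language, this forces rules with max{m+3, 2m+1} premises. Nevertheless, counterexamples for saturated conclusions stay small, and implication stays decidable in polynomial time, even for unsaturated CI conclusions.

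Two questions remain open. Theorem 3 decides unsaturated conclusions, but we have not given a complete set of rules for them. Also, functional dependencies on the support can be added to multivalued dependencies without losing finite axiomatizability [10]. It would be useful to know how they change the block graph and the function κ.

## References

[1] C. Beeri. On the membership problem for functional and multivalued dependencies in relational databases. *ACM Trans. Database Syst.* 5(3), 1980.

[2] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36(2), 1974.

[3] T. Boege. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

[4] M. A. Casanova, R. Fagin, C. H. Papadimitriou. Inclusion dependencies and their interaction with functional dependencies. *J. Comput. Syst. Sci.* 28(1), 1984.

[5] A. Fink. The binomial ideal of the intersection axiom for conditional probabilities. *J. Algebraic Combin.* 33(3), 2011.

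[6] Z. Galil. An almost linear-time algorithm for computing a dependency basis in a relational database. *J. ACM* 29(1), 1982.

[7] D. Geiger, J. Pearl. Logical and algorithmic properties of conditional independence and graphical models. *Ann. Statist.* 21(4), 1993.

[8] M. Gyssens, M. Niepert, D. Van Gucht. On the completeness of the semigraphoid axioms for deriving arbitrary from saturated conditional independence statements. *Inform. Process. Lett.* 114(11), 2014.

[9] M. Hannula. Conditional independence on semiring relations. arXiv:2310.01910.

[10] S. Hartmann, S. Link. The implication problem of data dependencies over SQL table definitions: axiomatic, algorithmic and logical characterizations. *ACM Trans. Database Syst.* 37(2), 2012.

[11] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

[12] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

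[13] S. Link. Sound approximate reasoning about saturated conditional probabilistic independence under controlled uncertainty. Research Report CDMTCS-428, University of Auckland, 2012.

[14] E. Sciore. A complete axiomatization of full join dependencies. *J. ACM* 29(2), 1982.

[15] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory*, vol. B, 1992.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348(2–3), 2005.

[17] S. K. M. Wong, C. J. Butz, D. Wu. On the implication problem for probabilistic conditional independency. *IEEE Trans. Syst. Man Cybern. A* 30(6), 2000.
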